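# Optimal Function Approximation Under Noise with Arbitrary Dependence Between Sample Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform approximation of a function on $[-1,1]$ from $N$ noisy samples, when repeated samples at one point are independent but the noise at different points may be dependent in any way. Let the noise at $x$ be Gaussian with variance $\sigma(x)^2$, where $\sigma$ is piecewise continuous and lies between positive constants. For polynomials of degree $n\to\infty$ with $N/(n\log n)\to\infty$, we show that the minimax error over all adaptive randomised algorithms is asymptotic to $\kappa\|\sigma\|_\mu\sqrt{2n\log n/N}$. Here $\|\sigma\|_\mu$ is the root mean square of $\sigma$ in the Chebyshev measure, and $\kappa$ is a universal constant with $\pi/2\le\kappa<1.915$. We also find exact asymptotics for analytic functions and for Hölder functions of order at most one, and the exact error exponent for every compact convex symmetric class. Finally, if the degree is unknown, we show that a loss of order $\sqrt{\log\log N}$ at some degree is unavoidable at confidence $0.9$. For known $\sigma$, an $O(N\log N)$ algorithm loses no more than this.

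## 1 Introduction

Chebyshev interpolation is the standard way to approximate a function that can be evaluated exactly. For noisy evaluations $y=f(x)+\epsilon$, Matsuda and Nakatsukasa [2] proposed truncating the interpolant. Nakatsukasa and Zhang [1] extended this to heteroskedastic noise. Their algorithm, HeteroChebtrunc, samples each of $\hat N+1$ Chebyshev points in proportion to its estimated noise variance.

They also considered a much weaker noise model [1, Section 6], in which samples at the same point are independent and nothing is assumed between different points. In this model they bound the noise in the interpolant by a quantity of order
$$\|\boldsymbol\sigma\|_2\,N^{-1/2}\log^{3/2}\hat N,\qquad \boldsymbol\sigma=(\sigma(x_i))_{i=0}^{\hat N}.$$
For the default $\hat N=\lfloor\sqrt N\rfloor$ this is about $N^{-1/4}$. Truncation cannot repair it: if all points share the same noise and are sampled equally often, the error is a constant function of that size. They give no lower bound, and they leave the choice of $\hat N$ open.

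In this paper we determine what can be achieved in this model.

1. At high confidence, dependent noise is exactly as harmful as deterministic bounded noise. This holds for every compact convex symmetric class (Theorem 1).
2. We find the asymptotic minimax uniform error, including its constant, for polynomial, analytic and Hölder classes (Theorems 5 and 7). For polynomials the rate improves the bound above by a factor $\log n$, even when $\hat N=n$.
3. We characterise, up to constants, the guarantees available when the degree is unknown (Theorem 8). No data-driven choice of $\hat N$ is within a constant factor of the best choice at every degree.

### 1.1 Motivation

Suppose we take $k(x)$ samples at each $x$ and want to distinguish $f$ from $f+g$. Under independent Gaussian noise the evidence adds up to $\sum_x k(x)g(x)^2/\sigma(x)^2$. Under arbitrary dependence, unlikely events at many points can occur together, and only
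$$\max_x\ k(x)g(x)^2/\sigma(x)^2$$
remains. Turning this into a lower bound takes care, because the noise law is fixed before the algorithm chooses its points, and the algorithm might detect the dependence.

The maximum also explains the cost of an unknown degree. Many lightly sampled points no longer replace a few heavily sampled ones, so each resolution needs its own share of the budget.

**Table 1.** Order of the noise term at degree $n$. The vector $\boldsymbol\sigma$ is taken on a grid of $O(n)$ points.

| | Degree needed? | $\sigma$ needed? | Noise term |
|---|---|---|---|
| Bound in [1], $\hat N=n$ | Yes | No | $\lVert\boldsymbol\sigma\rVert_2\sqrt{\log^3 n/N}$ |
| Algorithm 1 | Yes | No | $\lVert\boldsymbol\sigma\rVert_2\sqrt{\log n/N}$ |
| Algorithm 2 | No | Yes | $\lVert\boldsymbol\sigma\rVert_2\sqrt{\log n\,\log\log N/N}$ |

**Definition 1.** The $i$th sample requested at $x$ is $y_i(x)=f(x)+\epsilon_i(x)$. The noise is *admissible* if it is jointly measurable, independent of the algorithm's random numbers, and for each $x$ the *stream* $\epsilon_1(x),\epsilon_2(x),\dots$ is i.i.d. $N(0,\sigma(x)^2)$. An algorithm requests at most $N$ samples, possibly adaptively and at random, and returns a continuous function $\hat f$. The minimax error on a class $F$ is
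$$R_N(F)=\inf_{\text{algorithms}}\ \sup_{f\in F,\ \text{admissible noise}}\ \mathbb E\|\hat f-f\|_\infty .$$

Unless stated otherwise, $\sigma$ is fixed and piecewise continuous, with $0<\inf\sigma\le\sup\sigma<\infty$. Our lower bounds allow the algorithm to know $\sigma$.

*Notation.* $\mathcal P_n$ and $\mathcal T_n$ are the real algebraic and trigonometric polynomials of degree at most $n$. $E_n(f)$ is the uniform distance from $f$ to $\mathcal P_n$, and $\|\sigma\|_\mu^2=\frac1\pi\int_0^\pi\sigma(\cos t)^2dt$. An *allocation* $k(x)$ counts the samples at each point, so $\sum_xk(x)\le N$. Averages of the first $k$ terms of a stream are written $\bar y_k(x)$ and $\bar\epsilon_k(x)$.

Put $Z_x(K)=\sup_{k\ge K}|\bar\epsilon_k(x)|$. The maximal inequality for the exponential supermartingale gives
$$\mathbb P(Z_x(K)>t)\le2\exp\!\big(-Kt^2/2\sigma(x)^2\big).\tag{1}$$
We need the supremum because a sample size computed from other streams may depend on the future of this one.

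## 2 Current Methods for Dependent Noise

We know of no earlier minimax result for the model of Definition 1. The closest work falls into four groups.

1. **Independent noise.** Exact uniform-norm constants are due to Korostelev [5], Donoho [6], and Golubev, Levit and Tsybakov [7]. Korostelev [8] studied error exponents, and Lepskii [9] studied adaptation to smoothness. Donoho reduces the problem to recovery under errors bounded in $L^2$; our results are a counterpart with pointwise bounds. For sample allocation see [3, 4].
2. **Structured dependence.** Functional data analysis [10] and multilevel estimators [11] assume independent, identically distributed copies of the whole noise vector. Robust design treats covariance classes in which a multiple of the identity is least favourable [12].
3. **Unknown joint laws.** Lai and Robbins [13] studied maxima of variables with prescribed marginals. De Oliveira, Ishii and Lin [14] showed that, for a binary decision from fixed sources of unknown correlation, it is optimal to use one source. This is the closest precedent for the maximum in Section 1.1.
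4. **Deterministic noise.** Recovery with a cost for precision, and the midpoint estimator used below, are treated in [15]. Norming inequalities on oversampled grids are classical; see [16]. Algorithm 2 also borrows the idea of resampling only suspicious points from distilled sensing [17].

## 3 Dependent Noise and Deterministic Noise

In this section the domain may be any compact metric space, and $\sigma$ any Borel function lying between positive constants.

**Theorem 1.** *Let $F$ be a compact, convex, symmetric set of continuous functions, and let $0<\tau<\max_{f\in F}\|f\|_\infty$. Put*
$$D(\tau)=\sup_\xi\ \min_{g\in F,\ \|g\|_\infty\ge\tau}\ \max_x\frac{\xi(x)g(x)^2}{\sigma(x)^2},$$
*where $\xi$ ranges over finitely supported probability measures. Then*
$$\lim_{N\to\infty}-\frac1N\log\ \inf_{\text{algorithms}}\ \sup_{f\in F,\ \text{admissible noise}}\mathbb P\big(\|\hat f-f\|_\infty\ge\tau\big)=\frac{D(\tau)}2 .$$

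Thus, at a small failure probability $\delta$, an average of $k$ samples is worth as much as a value with adversarial error at most $\sigma(x)\sqrt{2\log(1/\delta)/k}$.

All our lower bounds use the next two lemmas. Let $\mathbf z\in\mathbb R^N$ be standard Gaussian, and let $\mathbf 1_K\in\mathbb R^N$ be the indicator vector of $\{i\le K\}$.

**Lemma 2.** *Let $G\subset\mathbb R^N$ have positive Gaussian measure. Let $x\mapsto\mathbf u(x)\in\mathbb R^N$ be chosen at random from finitely many Borel maps, independently of $\mathbf z$. Suppose that $\Lambda>1$ and, for every $x$,*
$$\mathbb E\sup_{\mathbf z\in G}\exp\!\Big(\tfrac12\|\mathbf u(x)\|_2^2+|\langle\mathbf u(x),\mathbf z\rangle|\Big)\le\Lambda\,\mathbb P(G).$$
*Then some admissible noise is a mixture that gives weight $1/\Lambda$ to the array $\sigma(x)(z_i-u_i(x))$, $i\le N$, with $\mathbf z$ conditioned on $G$.*

*Proof.* Let $\gamma$ be the standard Gaussian law, and let $Q_x$ be the law of $\mathbf z-\mathbf u(x)$ given $\mathbf z\in G$. For fixed $\mathbf u$, the density relative to $\gamma$ at the point $\mathbf z-\mathbf u$ is
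$$\mathbb 1_G(\mathbf z)\exp\big(\tfrac12\|\mathbf u\|_2^2-\langle\mathbf u,\mathbf z\rangle\big)/\mathbb P(G).$$
Averaging over $\mathbf u$ gives $Q_x\le\Lambda\gamma$. Hence $(\gamma-Q_x/\Lambda)/(1-1/\Lambda)$ is a probability kernel in $x$. Every such kernel is the law of $\mathbf r(x,U)$ for a jointly measurable $\mathbf r$ and a single uniform variable $U$ [18, Lemma 3.22].

Use the stated array with probability $1/\Lambda$, and $\sigma(x)\mathbf r(x,U)$ otherwise. Each stream then has the correct law. Continue the streams beyond $N$ with fresh Gaussians. ∎

**Lemma 3.** *For each $\delta>0$ there is a constant $A$ with the following property. For all $N$ and $K_0>0$ there is a set $G$ with $\mathbb P(G)\ge1-\delta$ on which*
$$|\langle\mathbf 1_K,\mathbf z\rangle|\le A\sqrt{K\log\log\big(16\min(K,N+K_0)/K_0\big)}\qquad\text{for all }K\ge K_0 .$$

*Proof.* For a Brownian motion $W$, the law of the iterated logarithm shows that $\sup_{u\ge1}\max_{t\le u}|W_t|/\sqrt{u\log\log 16u}$ is finite almost surely. Embed the partial sums of $\mathbf z$ in a Brownian motion, rescale time by $K_0$, and take $u=\min(K,N+K_0)/K_0$. ∎

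*Proof of Theorem 1.* For the upper bound on the probability, let $0<D'<D(\tau)$ and choose $\xi$ whose value exceeds $D'$. Average $\lfloor N\xi(x)\rfloor$ samples at each support point. Let $F'$ be the set of $h\in F$ with $\xi(x)(h(x)-\bar y(x))^2\le D'\sigma(x)^2$ at all these points. By the union bound, $f\in F'$ except with probability at most $e^{-ND'/2+O(1)}$.

If $h,h'\in F'$, then $g=(h-h')/2$ lies in $F$ and satisfies $\max_x\xi g^2/\sigma^2\le D'$. Hence $\|g\|_\infty<\tau$. Since $F'$ is compact, the midpoint of its upper and lower envelopes is continuous, and has error less than $\tau$ whenever $f\in F'$.

For the lower bound, let $\mathcal G$ be a finite symmetric $\eta$-net contained in $\{g\in F:\|g\|_\infty\ge\tau\}$. Put
$$T=N\big(\sqrt{D(\tau)}+\eta/\inf\sigma\big)^2,\qquad K_g(x)=T\sigma(x)^2/g(x)^2 .$$
By the definition of $D(\tau)$, every allocation satisfies $k\le K_g$ for some $g\in\mathcal G$. Take $G$ from Lemma 3 with $\delta=1/2$ and $K_0=\inf_{g,x}K_g(x)$, which is a fixed multiple of $N$.

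Run the algorithm on the data $\sigma(x)z_i$, with $\mathbf z$ conditioned on $G$. Its output is at distance at least $\tau$ from one of $\pm g$, and $K_g=K_{-g}$. So for some fixed $g\in\mathcal G$, with probability at least $1/|\mathcal G|$ we have both $k\le K_g$ and $\|\hat f-g\|_\infty\ge\tau$.

Now take $f=g$ and $\mathbf u(x)=(g(x)/\sigma(x))\mathbf 1_{K_g(x)}$ in Lemma 2. We may take $\log\Lambda=T/2+O(\sqrt T)$. In the component of weight $1/\Lambda$, the data equal $\sigma(x)z_i$ whenever $i\le K_g(x)$. The algorithm therefore fails with probability at least $1/(\Lambda|\mathcal G|)$. Let $N\to\infty$ and then $\eta\to0$. ∎

**Remark 1.** The loss from replacing a sum by a maximum is unbounded in general. Take linear functions $\langle\theta,\cdot\rangle$ with $\|\theta\|_2\le1$ on the unit sphere of $\mathbb R^d$, and $\sigma=1$. With a sum, the quantity in Theorem 1 would be $\tau^2/d$. In fact $D(\tau)=\tau^2/d^2$.

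The coordinate vectors attain this value. For the converse, Ball and Prodromou [19] show that every central section of a cube $[-1,1]^m$ carries a probability measure whose second moment dominates the identity on that section. If $\Sigma=\sum\xi(x)xx^T$ is invertible, this yields $\theta$ with $\max_x\xi(x)\langle\theta,x\rangle^2\le1$ and $\|\theta\|_2^2\ge\operatorname{tr}\Sigma^{-1}\ge d^2$. If $\Sigma$ is singular, the design has value zero.

## 4 Known Smoothness and Weighted Sampling

### 4.1 The Constant $\kappa$

Say that finitely many points $t_j$ with weights $w_j>0$ *norm* $\mathcal T_m$ if $\|q\|_\infty\le\max_jw_j|q(t_j)|$ for all $q\in\mathcal T_m$. Define
$$\kappa^2=\inf\Big\{\frac1{2m}\sum_jw_j^2:\ m\ge1,\ (t_j,w_j)\text{ norm }\mathcal T_m\Big\}.$$
With a root sum of squares in place of the maximum, the Kiefer–Wolfowitz theorem [4] would give the value $1$.

**Lemma 4.** *(i) Suppose $(t_j,w_j)$ norm $\mathcal T_m$. Then every real entire function $g$ of exponential type at most $m$ that is bounded on $\mathbb R$ satisfies*
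$$\|g\|_\infty\le\sup_{j,\ i\in\mathbb Z}w_j|g(t_j+2\pi i)|.$$

*(ii) We have $\pi/2\le\kappa\le\sqrt{5/2}\,\big(1+2\tan^2\frac\pi{10}\big)<1.915$.*

*Proof.* (i) We use Levitan's periodisation. Let $\chi(t)=(\sin(t/2)/(t/2))^2$, so that $\sum_i\chi(t+2\pi i)=1$. For $s\in\mathbb R$ put
$$q(t)=\sum_ig(t+2\pi i)\chi(t+2\pi i-s).$$
The Fourier transform of $g\,\chi(\cdot-s)$ is continuous and supported in $[-m-1,m+1]$, so $q\in\mathcal T_m$. Also $q(s)=g(s)$ and $|q(t_j)|\le\sup_i|g(t_j+2\pi i)|$. Apply the norming inequality to $q$.

(ii) The Bessel function satisfies $J_0(0)=1$ and $J_0(u)^2\le2/(\pi|u|)$ [20, Theorem 7.31.2]. By (i) applied to $J_0(m(t-s))$, every $s$ lies within $2w_j^2/(\pi m)$ of some $t_j$, modulo $2\pi$. Hence $\sum_j4w_j^2/(\pi m)\ge2\pi$, which gives $\kappa\ge\pi/2$.

For the upper bound take $m=1$ and the five odd multiples of $\pi/5$. By rotation it suffices to bound $q(s)$ for $|s|\le\pi/5$. Interpolate at $\pm\pi/5$ and $\pi$, and put $c=\cos(\pi/5)$. The first two Lagrange functions are nonnegative at $s$, the third equals $(c-\cos s)/(1+c)$, and their sum is $1$. Their absolute values therefore sum to at most $1+2(1-c)/(1+c)=1+2\tan^2(\pi/10)$. Use this number as the common weight. ∎

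### 4.2 The Minimax Error

> **Algorithm 1: known degree, unknown $\sigma$.**
>
> **Input:** $N$, $n$, a parameter $0<\eta<1/2$, and $(t_j,w_j)$ norming some $\mathcal T_m$ with $\sum w_j^2\le2m(\kappa^2+\eta)$.
>
> 1. Put $r=\lceil\eta n\rceil$ and $L=\lceil(n+r)/m\rceil$. For each angle $t=(t_j+2\pi i)/L$ in $[-\eta,\pi+\eta]$, use the node $x=\cos t$ with weight $w_x=w_j$. A repeated node keeps its largest weight. Let $d$ be the number of nodes.
> 2. Take $k_0=\lfloor\eta N/d\rfloor$ samples at each node, and compute their sample variance $S_x^2$.
> 3. Take $\lfloor(1-\eta)Nw_x^2S_x^2/\sum_{x'}w_{x'}^2S_{x'}^2\rfloor$ further samples at $x$. Let $\bar y(x)$ be the average of all samples there.
> 4. Return $\hat f(s)=\sum_x\lambda_x(s)\bar y(x)$. Here $\lambda(s)$ has least Euclidean norm subject to $\sum_x|\lambda_x(s)|/w_x\le1$ and $\sum_x\lambda_x(s)p(x)=p(s)$ for all $p\in\mathcal P_n$.

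Steps 2 and 3 are the pre-sampling and weighted sampling of [1]. With the five-point design of Lemma 4, the nodes are about $2.5n$ Chebyshev points.

For $\rho>1$, let $\mathcal A_\rho$ be the functions that are real on $[-1,1]$, and analytic and bounded by $1$ inside the Bernstein ellipse of parameter $\rho$.

**Theorem 5.** *If $n\to\infty$ and $N/(n\log n)\to\infty$, then*
$$R_N(\mathcal P_n)\sim\kappa\|\sigma\|_\mu\sqrt{\frac{2n\log n}N}.$$
*For fixed $\rho$ and $N\to\infty$,*
$$R_N(\mathcal A_\rho)\sim\kappa\|\sigma\|_\mu\sqrt{\frac{\log N\,\log\log N}{N\log\rho}}.$$
*Algorithm 1 attains both within a factor $1+O(\eta)+o(1)$, using $n=\lceil\log N/(2\log\rho)\rceil$ in the second case.*

*Proof of the upper bounds.* Let $0\ne p\in\mathcal P_n$ attain its norm at $\cos s$, where $s\in[0,\pi]$. Put $P(t)=p(\cos t)\cos^{2r}((t-s)/2)$, and apply Lemma 4(i) to $P(t/L)$. Angles outside $[-\eta,\pi+\eta]$ modulo $2\pi$ contribute at most $\max_jw_j\cos^{2r}(\eta/2)\|p\|_\infty$, which is less than $\|p\|_\infty$ for large $n$. Hence
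$$\|p\|_\infty\le\max_xw_x|p(x)|.$$

By the Hahn–Banach theorem, Step 4 is feasible. Its solution is continuous in $s$, because the least-norm point of a polyhedron depends continuously on the right-hand side of its constraints. Moreover,
$$\|\hat f-f\|_\infty\le\max_xw_x|\bar y(x)-f(x)|+(1+\max_jw_j)E_n(f).\tag{2}$$

We have $d=O(n)$, and Riemann sums give
$$\Sigma:=\sum_xw_x^2\sigma(x)^2\le(1+O(\eta)+o(1))\,\kappa^2n\|\sigma\|_\mu^2 .$$
Since $k_0/\log n\to\infty$, chi-squared tails and a union bound show that $|S_x^2/\sigma(x)^2-1|\le\eta$ at all nodes with probability tending to $1$. On this event, node $x$ receives at least $k_x^*=(1-\eta)^3Nw_x^2\sigma(x)^2/\Sigma$ samples. By (1) and a union bound,
$$\mathbb E\max_xw_xZ_x(k_x^*)\le(1+o(1))\sqrt{\frac{2\Sigma\log n}{(1-\eta)^3N}} .$$

Off this event, the first term of (2) is at most $\max_xw_xZ_x(k_0)$, whose $L^2$ norm is $O(\sqrt{n\log n/N})$. Its contribution is negligible by Cauchy–Schwarz. Finally, $E_n(f)\le2\rho^{-n}/(\rho-1)=O(N^{-1/2})$ on $\mathcal A_\rho$ [21, Chap. 8], which is also negligible. ∎

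### 4.3 The Lower Bound

We divide the interval into $M$ cells and offer a finite list of bumps in each. The noise cannot know which bump the algorithm will overlook, but it can guess in many cells at once.

**Proposition 6.** *Fix $b\ge1$ and $c,\eta\in(0,1)$. Consider a sequence of problems $(F,N,\tau)$ indexed by $M\to\infty$, and put $T=2(1-\eta)\log M$. Let $\alpha_1,\dots,\alpha_M\ge0$ be Borel functions with $\sum_l\alpha_l\le1$. Let $\mathcal G_1,\dots,\mathcal G_M$ be symmetric sets of at most $b$ continuous functions each. For $g\in\mathcal G_l$ put*
$$K_g(x)=T\alpha_l(x)^2\sigma(x)^2/g(x)^2,$$
*with $K_g(x)=\infty$ if $g(x)=0$. Say that an allocation $k$ misses $g$ if $k\le K_g$ everywhere. Assume:*

- *(a) $\sum_lg_l\in F$ whenever $g_l\in\mathcal G_l\cup\{0\}$;*
- *(b) each $g\in\mathcal G_l$ has a point $s$ with $|g(s)|-\sum_{l'\ne l}\max_{g'\in\mathcal G_{l'}}|g'(s)|\ge\tau$;*
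- *(c) $K_g\ge N/(bM)$ everywhere, for every $g$;*
- *(d) every allocation misses a member of $\mathcal G_l$ for at least $cM$ indices $l$.*

*Then $\inf_{\text{algorithms}}\sup_{f,\ \text{noise}}\mathbb P(\|\hat f-f\|_\infty\ge\tau)\to1$.*

*Proof.* Independently for each $l$, let $g_l=0$ with probability $1-c/4$, and otherwise let $g_l$ be uniform on $\mathcal G_l$. Put $f=\sum_lg_l$. Let $\zeta_l$ be further independent Bernoulli variables with mean $\pi_0=M^{-1+\eta/2}$, and put
$$\mathbf u(x)=\sum_{l:\,g_l\ne0}\zeta_l\frac{g_l(x)}{\sigma(x)}\mathbf 1_{K_{g_l}(x)} .$$

We first check that this drift can be realised by admissible noise. Fix the $g_l$, and take $G$ from Lemma 3 with $K_0=N/(bM)$. Put $\theta=\sum_l\zeta_l\alpha_l(x)$, so that $0\le\theta\le1$ and $\mathbb E\theta\le\pi_0$. On $G$, the triangle inequality gives
$$\tfrac12\|\mathbf u(x)\|_2^2+|\langle\mathbf u(x),\mathbf z\rangle|\le\tfrac12\theta^2T+\theta A\sqrt{T\log\log(16+16bM)}\le\theta(1-\eta+o(1))\log M .$$
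By convexity, the expectation in Lemma 2 is at most $1+\pi_0M^{1-\eta+o(1)}=1+o(1)$. So we may take $1/\Lambda\ge1-\delta-o(1)$, where $\delta>0$ is arbitrary.

It therefore suffices to show that every algorithm fails with probability $1-o(1)$, averaged over $f$, on the data
$$y_i(x)=\sigma(x)z_i+\sum_{l:\,\zeta_l=0}g_l(x)+\sum_{l:\,\zeta_l=1,\ g_l\neq0}g_l(x)\mathbb 1\{i>K_{g_l}(x)\}.$$

Call cell $l$ *empty* if $g_l=0$. Otherwise call it *open* if $\zeta_l=0$ and *masked* if $\zeta_l=1$. Fix $\mathbf z$ and the algorithm's random numbers. Reveal all open cells and their bumps at the start. Reveal a masked cell and its bump as soon as a request $(x,i)$ has $i>K_{g_l}(x)$. The revealed information determines all data received.

Consider a complete record of requests and revelations, with final allocation $k$. By induction on the requests, this record occurs exactly when two conditions hold:

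- each revealed cell has its recorded state;
- each other cell is empty, or is masked with a bump that $k$ misses.

This is a product event, so the cells remain independent given the record.

With probability $1-o(1)$, at most $cM/2$ cells are nonempty, and hence at most $cM/2$ are revealed. For a record with so few revelations, (d) gives at least $cM/2$ unrevealed cells that each have a missed bump $g$.

Let $f_0$ be the sum of the revealed bumps. In each of these cells, choose the sign of $g$ so that $g(s)(\hat f(s)-f_0(s))\le0$ at the point $s$ from (b). If $g_l=g$, then $|\hat f(s)-f(s)|\ge\tau$. These events are conditionally independent, and each has conditional probability at least $c\pi_0/(4b)$. The probability that none occurs is at most $\exp(-c^2\pi_0M/(8b))\to0$. ∎

Both applications use the following count. Given a partition into cells $I_1,\dots,I_M$ and an allocation $k$, put
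$$W_l=\sum_{x\in I_l}\frac{k(x)}{\sigma(x)^2},\qquad\sigma_l=\inf_{I_l}\sigma,\qquad\bar W=\frac N{\sum_l\sigma_l^2},\qquad c=\frac{\eta\inf\sigma^2}{2\sup\sigma^2}.$$
Since $\sum_l\sigma_l^2W_l\le N$, Markov's inequality with weights $\sigma_l^2$ shows that
$$W_l\le\bar W/(1-\eta)\quad\text{for at least }2cM\text{ indices }l.\tag{3}$$

*Proof of the lower bounds in Theorem 5.* Work in the variable $t=\arccos x$. Fix a small $\eta$, and then a large integer $m$. Put
$$a=2m\kappa^2,\qquad L=\lfloor(1-\eta)n/m\rfloor,\qquad M=\lfloor(1-\eta)L/2\rfloor .$$
Divide $[0,\pi]$ into cells $I_l$ of length $h=\pi/M$. Let $I_l^\circ$ and $I_l'$ be their central parts of lengths $(1-\eta)h$ and $(1-\eta/2)h$. Then $|I_l^\circ|\ge2\pi/L$ and $nh\ge2\pi m$.

*The bumps.* Let $\phi_l$ be the periodic convolution of $\mathbb 1_{I_l'}$ with the probability density proportional to $(\sin(\nu t/2)/\sin(t/2))^6$, where $\nu=\lfloor\eta n/3\rfloor$. Then $0\le\phi_l\le1$, and $\phi_l$ has degree at most $\eta n$. The density has mass $O((\nu u)^{-5})$ outside $[-u,u]$. Hence, with $\omega=C(\eta^2m)^{-5}$ for an absolute constant $C$:

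- $\phi_l\ge1-\omega$ on $I_l^\circ$;
- $\phi_l(t)\le\omega(1+|l-l'|)^{-5}$ for $t\in I_{l'}$ with $l'\ne l$;
- $\phi_l(-t)\le\omega(1+|l-l'|)^{-5}$ for $t\in I_{l'}$ with any $l'$.

In the last two cases, the distance to $I_l'$ on the circle is at least $\eta h(1+|l-l'|)/8$.

Let $\mathcal Q$ be a finite symmetric $\omega$-net in the unit sphere of $(\mathcal T_m,\|\cdot\|_\infty)$. Put $\tau_0^2=(1-\eta)^5Ta/\bar W$, and let $\mathcal G_l$ consist of the functions
$$g(t)=\tau_0\big[q(Lt)\phi_l(t)+q(-Lt)\phi_l(-t)\big],\qquad q\in\mathcal Q .$$
These are even trigonometric polynomials of degree at most $n$, so (a) holds. Since $I_l^\circ$ contains a period of $q(Lt)$, (b) holds with $\tau=(1-3\omega)\tau_0$.

Let $\alpha_l=1-\eta$ on $I_l$, and $\alpha_l=\frac\eta2(1+|l-l'|)^{-2}$ on each other cell $I_{l'}$. Then $\sum_l\alpha_l\le1$. For large $m$ we have $|g|\le3\tau_0\alpha_l$, which gives (c) with $b$ independent of $n$ and $N$.

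*Condition (d).* Put $\tilde W_l=\sum_{l'}W_{l'}(1+|l-l'|)^{-6}$. Then $\sum_l\tilde W_l\le2N/\inf\sigma^2$. So $\tilde W_l\le C_1\bar W$ for all but $cM$ indices, where $C_1$ depends only on $\eta$ and $\sigma$. At least $cM$ indices satisfy both this and (3). Fix one of them.

By the definition of $\kappa$ and scaling, some $q_0\in\mathcal T_m$ of norm $1$ satisfies
$$\frac{\sqrt{k(t)}}{\sigma(t)}\,|q_0(Lt)|\le\sqrt{W_l/a}\qquad\text{for all }t\in I_l .$$
Take $q\in\mathcal Q$ within $\omega$ of $q_0$. The corresponding $g$ satisfies
$$\frac{\sqrt k\,|g|}{\sigma\alpha_l}\le\frac{\tau_0\sqrt{W_l}\,(a^{-1/2}+2\omega)}{1-\eta}\ \text{ on }I_l,\qquad\frac{\sqrt k\,|g|}{\sigma\alpha_l}\le\frac{4\omega\tau_0}\eta\sqrt{C_1\bar W}\ \text{ elsewhere}.$$
Since $\omega\sqrt a\to0$ as $m\to\infty$, both bounds are at most $\sqrt T$ for large $m$. Thus $k$ misses $g$.

Proposition 6 now applies, and
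$$\tau_0^2\sim(1-\eta)^8\kappa^2\|\sigma\|_\mu^2\,\frac{2n\log n}N .$$
Letting $m\to\infty$ and then $\eta\to0$ proves the bound for $\mathcal P_n$.

For $\mathcal A_\rho$, take $n=\lfloor(1-\eta)\log N/(2\log\rho)\rfloor$. Each sum in (a) is at most $3\tau_0$ in modulus on $[-1,1]$. By Bernstein's growth inequality it is at most $3\tau_0\rho^n=o(1)$ on the ellipse. So it belongs to $\mathcal A_\rho$, and the same argument applies. ∎

### 4.4 Hölder Functions

For these classes the constant is explicit.

**Theorem 7.** *Fix $H>0$ and $0<\beta\le1$. Let $F$ be the functions on $[-1,1]$ with $|f(x)-f(x')|\le H|x-x'|^\beta$. Then*
$$R_N(F)\sim H^{\frac1{2\beta+1}}\left(\frac{(2\beta+1)^{1+1/\beta}}{4\beta^2}\,\frac{\log N}N\int_{-1}^1\sigma(x)^2dx\right)^{\frac\beta{2\beta+1}}.$$

*Proof.* Put $\Delta=\frac{\log N}{(2\beta+1)N}\int\sigma^2$. The right-hand side equals $\min_{h>0}\{Hh^\beta+\sqrt{\Delta/h}\}$.

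For the upper bound, let $h$ be the minimiser. Sample the midpoints of $\lceil1/h\rceil$ equal intervals in proportion to $\sigma^2$, and estimate $f$ by the nearest average. Joining the pieces linearly over arbitrarily short intervals makes the estimate continuous. The bias is at most $(1+o(1))Hh^\beta$. Each average has variance $(1+o(1))\int\sigma^2/(2hN)$, and $\log(1/h)\sim\log N/(2\beta+1)$. So the largest noise term has expectation at most $(1+o(1))\sqrt{\Delta/h}$.

For the lower bound, put
$$\tau_0=\min_h\big\{Hh^\beta+(1-\eta)^2\sqrt{\Delta/h}\big\},\qquad r=(\tau_0/H)^{1/\beta},\qquad g_s(x)=(\tau_0-H|x-s|^\beta)_+ .$$
Then $|x-s|\,g_s(x)^2\le(1-\eta)^4\Delta$ for all $x$ and $s$.

Use $M=\lfloor\eta/((1+2^{1/\beta})r)\rfloor$ equal cells, with $\alpha_l=\mathbb 1_{I_l}$. Let $I_l^\circ$ be the central part of length $(1-\eta)|I_l|$. Let $\mathcal G_l$ consist of the functions $\pm(g_{s'}-\eta\tau_0)_+$, with $s'$ on a grid of mesh $\eta^{1/\beta}r$ in $I_l^\circ$.

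Supports in different cells are at least $2^{1/\beta}r$ apart, which gives (a). Condition (b) holds with $\tau=(1-\eta)\tau_0$. Condition (c) holds because $T/\tau_0^2\asymp N/M$.

For (d), take a cell satisfying (3). If $k(x)g_s(x)^2>T\sigma(x)^2$, then $|x-s|\le(1-\eta)^4\Delta k(x)/(T\sigma(x)^2)$. The centres $s\in I_l^\circ$ for which this happens at some $x$ therefore have measure at most
$$2(1-\eta)^3\Delta\bar W/T=(1+o(1))(1-\eta)^2|I_l|<|I_l^\circ| .$$
Choose a centre $s$ outside this set. The nearest grid point $s'$ satisfies $(g_{s'}-\eta\tau_0)_+\le g_s$, so $k$ misses this bump. Apply Proposition 6 and let $\eta\to0$. ∎

**Remark 2.** For constant $\sigma$, Korostelev's formula for independent noise on an equispaced design [5] has $(\beta+1)/(2\beta^2)$ in place of our first fraction. For Lipschitz functions, arbitrary dependence therefore requires asymptotically $9/4$ times as many samples.

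## 5 Unknown Degree and the Choice of $\hat N$

In this section $\sigma$ is any known positive function.

Let $X_\ell$ be the $2^{\ell+2}+1$ Chebyshev points, and put $s_\ell^2=\sum_{x\in X_\ell}\sigma(x)^2$. Let $V_\ell$ be the de la Vallée Poussin operator: interpolate on $X_\ell$, then multiply the $i$th Chebyshev coefficient by $\min(1,2-i/2^{\ell+1})$. It reproduces $\mathcal P_{2^{\ell+1}}$ and has range in $\mathcal P_{2^{\ell+2}}$. Its kernel is twice one Fejér kernel minus another, so its uniform norm is at most $3$. Hence
$$\|f-V_{\ell-1}f\|_\infty\le4e_\ell,\qquad e_\ell:=E_{2^\ell}(f).$$

The algorithm starts on a fine grid. It moves to a coarser one whenever a polynomial of lower degree fits the data.

> **Algorithm 2: unknown degree.**
>
> **Input:** $N$, $\sigma$, and numbers $0<\psi_1\le\dots\le\psi_J$, where $2^J\le N/C_0^2$ and $C_0$ is a large absolute constant.
>
> 1. Put $v_\ell=C_0s_\ell\sqrt{\psi_\ell/N}$. Let $j^-$ be the largest level with $v_{j^-}\le v_j/2$, if there is one. Put $\mathcal L=\{J,J^-,J^{--},\dots\}$ and $j=J$.
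> 2. While $j^-$ exists, run *stage $j$*. It has rounds $B=B_j,2B_j,4B_j,\dots$, where $B_j=|X_j|+s_j^2/v_j^2$.
>    - (a) Let $\ell$ be the largest element of $\mathcal L$ below $j$ with $16\ell s_\ell^2\le Bv_j^2$. Skip the round if there is none. Average the first $\lceil B\sigma(x)^2/s_\ell^2\rceil$ samples at each $x\in X_{\ell-1}$, and put $p=V_{\ell-1}\bar y$.
>    - (b) At each $x\in X_j$, read the stream until reaching some $k\ge\sigma(x)^2/v_j^2$ with $|\bar y_k(x)-p(x)|\le8v_j$. Abandon the round if this needs more than $B$ reads in total. Otherwise the stage is *passed*: replace $j$ by $j^-$.
> 3. When Step 2 ends or has made $\lfloor N/2\rfloor$ reads, average the first $\lceil N\sigma(x)^2/(4s_j^2)\rceil$ samples at each $x\in X_j$. Return $\hat f=V_j\bar y$.

Samples are stored, and streams are always read from the start. At most $N$ samples are used. Each finished round needs FFTs of size $O(|X_j|)$ and makes at least $|X_j|$ reads, so the total cost is $O(N\log N)$ operations.

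**Theorem 8.** *There is an absolute constant $C$ such that the following hold for all $0<\psi_1\le\dots\le\psi_J$.*

*(i) Suppose $\sum_{\ell\le J}1/\psi_\ell\le1$ and $2^J\le N/C_0^2$. For every continuous $f$ and every admissible noise, with probability at least $0.9$, Algorithm 2 satisfies*
$$\|\hat f-f\|_\infty\le C\min_{1\le\ell\le J}\Big\{E_{2^\ell}(f)+s_\ell\sqrt{\psi_\ell/N}\Big\}.$$
*This also holds for non-Gaussian i.i.d. streams with $\mathbb Ee^{\lambda\epsilon_i(x)}\le e^{\lambda^2\sigma(x)^2/2}$ for all $\lambda$.*

*(ii) Let $\sigma\equiv1$. Suppose one algorithm satisfies $\|\hat f-f\|_\infty<\sqrt{2^\ell\psi_\ell/N}$ with probability at least $0.9$, for every $\ell\le J$, every $f\in\mathcal P_{2^\ell}$ and every admissible noise. Then $\sum_{\ell\le J}1/\psi_\ell\le C$.*

*Proof of (i).* Monotonicity and the sum condition give $\psi_\ell\ge\ell$. Restricting to $\mathcal L$ increases $\min_\ell(e_\ell+v_\ell)$ by at most a factor $2$.

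Let $\ell_*$ be the least element of $\mathcal L$ such that $e_{\ell_*}\le v_j$ for all larger $j\in\mathcal L$. Every larger level in $\mathcal L$ has $v_\ell\ge\max(e_{\ell_*},v_{\ell_*})$, and every smaller one has $e_\ell\ge\max(e_{\ell_*},v_{\ell_*})$. So it suffices to bound the error by $O(e_{\ell_*}+v_{\ell_*})$.

*The algorithm reaches $\ell_*$.* Consider a stage $j>\ell_*$, run without the limit of $N/2$ reads. A round with $B\ge16\ell_*s_{\ell_*}^2/v_j^2$ selects some $\ell\ge\ell_*$, so $e_\ell\le v_j$. All averages in (a) are within $v_j$ of $f$, except with probability at most
$$2|X_{\ell-1}|e^{-Bv_j^2/2s_\ell^2}\le e^{-Bv_j^2/4s_\ell^2}\le e^{-B/4B_j}.$$
When they are, $\|f-p\|_\infty\le7v_j$. Reading at $x$ then stops no later than $R_x$, the first $k\ge\sigma(x)^2/v_j^2$ with $|\bar\epsilon_k(x)|\le v_j$. The round succeeds if also $B\ge\sum_xR_x$.

Summing the tails in (1) gives $\mathbb ER_x\le1+5\sigma(x)^2/v_j^2$, so $\mathbb E\sum_xR_x\le5B_j$. The last value of $B$ is either $B_j$ or twice a value at which the round failed or was skipped. Its expectation is therefore at most
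$$B_j+2\Big(\frac{16\ell_*s_{\ell_*}^2}{v_j^2}+5B_j+\sum_{i\ge0}2^iB_je^{-2^i/4}\Big)=O\Big(B_j+\frac{\ell_*s_{\ell_*}^2}{v_j^2}\Big).$$
A round makes at most $3B$ reads, so this also bounds the expected cost of the stage up to a constant.

Summing over $j\in\mathcal L$ with $j>\ell_*$, we have
$$\sum_j|X_j|=O\Big(\frac N{C_0^2}\Big),\qquad\sum_j\frac{s_j^2}{v_j^2}=\frac N{C_0^2}\sum_j\frac1{\psi_j}\le\frac N{C_0^2},\qquad\sum_j\frac{\ell_*s_{\ell_*}^2}{v_j^2}\le\frac{\ell_*s_{\ell_*}^2}{v_{\ell_*}^2}\le\frac N{C_0^2}.$$
For large $C_0$, Markov's inequality shows that the final level is at most $\ell_*$ with probability at least $0.95$.

*Going further is harmless.* Suppose stage $j$ is passed with the polynomial $p$. Then
$$|f(x)-p(x)|\le8v_j+Z_x(\sigma(x)^2/v_j^2)\qquad\text{on }X_j .$$
The right-hand side does not involve $p$, and by (1) it has expectation at most $11v_j$. Both $V_j$ and $V_{j^-}$ reproduce $p$, so $V_jf-V_{j^-}f=(V_j-V_{j^-})(f-p)$.

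Evaluate this identity at a point where $|V_jf-V_{j^-}f|$ is largest. That point is deterministic, so the evaluation has deterministic coefficients, of absolute sum at most $6$. Hence
$$\mathbb E\big[\|V_jf-V_{j^-}f\|_\infty\,\mathbb 1\{\text{stage }j\text{ is passed}\}\big]\le66v_j .$$

For each fixed $j$, the noise contribution in Step 3 has expected norm $O(s_j\sqrt{j/N})=O(v_j)$. Now telescope from $V_{\ell_*}f$ down to the final level. The $v_j$ with $j\in\mathcal L$ and $j\le\ell_*$ sum to at most $2v_{\ell_*}$. So, when the final level is at most $\ell_*$, the error is at most $4e_{\ell_*}$ plus a nonnegative variable of expectation $O(v_{\ell_*})$. A second use of Markov's inequality finishes the proof. ∎

*Proof of (ii).* Fix $\ell$, and put $n=2^\ell$ and $\tau_\ell=\sqrt{2^\ell\psi_\ell/N}$. For $s\in[0,\pi]$ define $h_s\in\mathcal P_n$ by
$$h_s(\cos t)=\tfrac12\big[\Phi(t-s)+\Phi(t+s)\big],\qquad\Phi(t)=\Big(\frac{\sin((n+1)t/2)}{(n+1)\sin(t/2)}\Big)^2 .$$
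Then $h_s(\cos s)\ge\frac12$, and $0\le h_s(\cos t)\le\min\{1,\pi^2/(n|t-s|)^2\}$ for $t\in[0,\pi]$.

Take $A$ from Lemma 3 with $\delta=0.01$. Choose an absolute constant $c>0$ with $e^{-c^2/2-2Ac}\ge0.9$, and put $K_\ell=c^2/(4\tau_\ell^2)$.

Run the algorithm on the data $y_i(x)=z_i$, which depend on neither $\ell$ nor $s$. Let $k$ be its allocation, and let $\Omega_{\ell,s}$ be the event that $kh_s\le K_\ell$ everywhere.

For $f=\pm2\tau_\ell h_s$, put $\mathbf u(x)=f(x)\mathbf 1_{K_\ell/h_s(x)}$, and take $G$ with $K_0=K_\ell$. Then $\|\mathbf u\|_2\le c$, and on $G$,
$$|\langle\mathbf u,\mathbf z\rangle|\le Ac\sqrt{h_s\log\log(16/h_s)}\le2Ac .$$
On $\Omega_{\ell,s}$, the array of Lemma 2 supplies exactly the data $z_i$ for either sign. The output is at distance at least $\tau_\ell$ from one of the two functions. So for one sign the failure probability is at least $0.9(\mathbb P(\Omega_{\ell,s})-0.01)/2$. The hypothesis forces $\mathbb P(\Omega_{\ell,s})\le1/2$.

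A point $x=\cos t$ can violate $kh_s\le K_\ell$ only if $k(x)>K_\ell$ and $|t-s|\le(\pi/n)\sqrt{k(x)/K_\ell}$. Integrating over $s\in[0,\pi]$ gives
$$2^\ell K_\ell\le4\,\mathbb E\sum_x\sqrt{k(x)K_\ell}\ \mathbb 1\{K_\ell<k(x)\}.$$
Since $K_{\ell+1}\le K_\ell/2$, summing over $\ell$ yields
$$\frac{c^2N}4\sum_{\ell\le J}\frac1{\psi_\ell}=\sum_{\ell\le J}2^\ell K_\ell\le\frac4{1-2^{-1/2}}\,\mathbb E\sum_xk(x)\le14N .\qquad∎$$

**Remark 3.** If the degree $2^\ell$ is known, Step 3 alone gives error $O(s_\ell\sqrt{\ell/N})$. This corresponds to $\psi_\ell=\ell$, which just fails the summability test.

Take $J=\lfloor\log_2(N/C_0^2)\rfloor$. By (ii), already for constant $\sigma$, every algorithm loses a factor at least of order $\sqrt{\log J}\asymp\sqrt{\log\log N}$ at some degree. By (i) with $\psi_\ell=\ell(1+\log J)$, Algorithm 2 loses no more. Alternatively, $\psi_\ell$ proportional to $\ell\log^2(\ell+1)$ gives a loss of order $\log\log n$ at degree $n$, independently of $N$.

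## 6 Discussions

When the smoothness is known, weighted sampling withstands arbitrary dependence between points, provided the number of points is matched to the resolution. Dependence changes the order of the error when that resolution must be found from the data.

We have only bounded $\kappa$, and its exact value is open. Algorithm 1 does not need $\sigma$, and Algorithm 2 does not need the degree, but we have not proved Theorem 8(i) with both unknown. The constants in Algorithm 2 are not optimised, and we report no numerical experiments.

Our lower bounds use the full freedom of Definition 1. The noise in Lemma 2 is Gaussian at each point, but it is not jointly Gaussian, and its joint law may depend on $f$. Narrower dependence models may allow smaller errors. The question in [1] of what is possible without repeated independent samples is not addressed here.
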